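# Optimal Reconstruction of 3D Point Clouds from Max-Pooled Codes via Multiscale Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Duan, Yang, Li, Feng and Tian proved that a max-pooled code of length $C$ suffices to reconstruct any point cloud in the unit cube, using $C$ output points, with augmented Chamfer error $\frac{\sqrt3}{2}C^{-1/3}$. Their smoothness assumption improves only the constant. We determine the optimal constant and show that the exponent improves for surfaces and curves. For large $C$, a single encoder–decoder pair has error at most $0.705\,C^{-1/3}$ on every cloud, $O(C^{-1/2})$ on clouds from an unknown Lipschitz surface, and $O(C^{-5/6})$ on clouds from an unknown curve of bounded length. The decoder reads one bit per coordinate. No max-pooling encoder improves any of these exponents, even with arbitrary real-valued features. More generally, for $k$-dimensional clouds in $\mathbb R^D$ under the $\ell_p$ Chamfer distance, the optimal exponent is $\min\{\frac1k,\frac1m+\frac1{m+p}\}$, where $m=\min\{D,2k\}$.

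| Input cloud | Theorem 1 of [1] | Proposed pair | Lower bound for all max-pooling encoders |
|---|---|---|---|
| Arbitrary | $0.866\,C^{-1/3}$ | $0.705\,C^{-1/3}$ | $0.699\,(1-C/N)\,C^{-1/3}$ |
| On a surface | $0.866\,C^{-1/3}$ | $O(C^{-1/2})$ | $\Omega(C^{-1/2})$ |
| On a curve | $0.866\,C^{-1/3}$ | $O(C^{-5/6})$ | $\Omega(C^{-5/6})$ |

**Table I. One code attains the optimal rate for volumes, surfaces and curves.** The entries bound the worst-case augmented Chamfer error for $N\ge2C$ input points and large $C$; see Theorem 3.

## I. Introduction

A point cloud autoencoder compresses a set of $N$ points into $C\ll 3N$ numbers and then reconstructs the set. A standard encoder is PointNet [2], which evaluates $C$ features at every point and keeps the maximum of each. We ask how accurately a cloud can be recovered from these maxima.

Chen et al. [1, Theorem 1] assign one feature to each voxel of a regular grid and obtain error $\frac{\sqrt3}{2}C^{-1/3}$. Under a smoothness condition, their Theorem 2 gives $0.794\,C^{-1/3}$. Scanned clouds, however, usually lie on surfaces, which leave almost every voxel empty. Exploiting this is not straightforward, because the features are fixed before the surface is known and each feature sees one point at a time.

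We let each feature respond to a union of scattered voxels. A feature that does not respond certifies that all of its voxels are empty. The decoder uses these certificates to prune an octree from coarse to fine. Some empty voxels survive, and a coarse survivor can produce many distant output points, so we control the number of errors separately at every scale. We then prove that no other choice of features gives a better exponent.

Our contributions are as follows.

- We construct codes with error exponent
$$\gamma=\min\Big\{\frac1k,\ \frac1m+\frac1{m+p}\Big\},\qquad m=\min\{D,2k\},\tag{1}$$
for every ambient dimension $D$, intrinsic dimension $k\in(0,D]$ and loss exponent $p\in[1,\infty]$ (Theorem 1).
- We prove that $\gamma$ is optimal among all max-pooling encoders (Theorem 2). The bounds match up to constants, except in one interval of $k$, where a logarithmic gap remains.
- In the setting of [1], we identify the optimal constant as a sphere-covering constant. One pair approaches this constant and simultaneously attains the optimal rates for surfaces and curves, with no logarithmic loss (Theorem 3).

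## II. Related Works

### A. Point Cloud Autoencoders

The closest work is [1]. We use its soft indicator features, and also its device of sending spare outputs to a location known to be occupied [1, Corollary 1]. FoldingNet [3] proves that a decoder can produce any cloud when the code is long enough to list its coordinates. Wagstaff et al. [4] bound the latent dimension needed to represent set functions exactly, and Bueno and Hylton [5] study the functions that max pooling can approximate. Our lower bounds use the observation from [2] that at most $C$ input points determine the code. We know of no earlier sharp Chamfer rates for max-pooled codes in terms of intrinsic dimension.

### B. Group Testing

Asking whether a union of voxels is occupied is a nonadaptive group test [6]. Exact recovery of $s$ unstructured items from a large population needs at least quadratically many tests in $s$ [7]; the quantity $2k$ in (1) is a geometric counterpart of this fact. Gonen, Langberg and Sprintson [8] and De Bonis [9] treat structured families of sets, and Lemma 2 is their bound specialized to trees. Lemma 3 adapts selective families [10]. Level-by-level pruning appears in [11], [12]. These works count wrongly reported items, whereas the Chamfer loss weighs them by distance. The additional ingredients here are the scale-dependent bound of Lemma 4 and the multiscale lower-bound argument of Lemma 5.

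### C. Sketching and Quantization

Counting subtrees to save measurements comes from model-based compressive sensing [13]. Indyk and Price [14] hash the levels of a quadtree to recover images in Earth Mover's distance from linear sketches, which retain mass information that max pooling discards. The pools in Lemma 4 are Bloom filters [15]. The lower bound $C^{-1/k}$ is the standard quantization bound [16].

We use one external result. The infimum $\vartheta$ of the densities of coverings of $\mathbb R^3$ by equal balls satisfies $1.431\le\vartheta\le5\sqrt5\pi/24$. The lower bound is due to Coxeter, Few and Rogers [17], and the upper bound comes from the body-centered cubic lattice [18, Ch. 2]. Hence
$$\kappa:=\big(3\vartheta/(4\pi)\big)^{1/3}\quad\text{satisfies}\quad 0.699<\kappa<0.705.\tag{2}$$

## III. Problem Formulation

### A. Point Clouds

Let $\mathcal X_N$ be the family of $N$-point subsets of $[0,1]^D$. A *level-$j$ voxel* is a closed dyadic subcube of side $2^{-j}$. Voxels form a tree under inclusion, and we count each voxel among its own ancestors. Let $O_j=O_j(S)$ be the set of level-$j$ voxels that meet $S$. For $0<k\le D$ and $A\ge1$, define
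$$\mathcal X_N^{k,A}=\{S\in\mathcal X_N:\ |O_j(S)|\le A2^{jk}\text{ for all }j\ge0\}.$$
For integer $k$, any cloud on an $L$-Lipschitz image of $[0,1]^k$ belongs to this class with $A=(L\sqrt k+2)^D$. To see this, split $[0,1]^k$ into $2^{jk}$ cubes, whose images have diameter at most $L\sqrt k\,2^{-j}$. The sampling may be arbitrarily uneven.

### B. Autoencoders

*1) Encoder:* A max-pooling encoder has the form
$$\Psi(S)=\Big(\max_{x\in S}g_1(x),\ \dots,\ \max_{x\in S}g_C(x)\Big),$$
where the $g_i$ are arbitrary real functions. The construction in [1] has this form. Some restriction on $\Psi$ is necessary, since one unrestricted real number can store an entire cloud.

*2) Decoder:* A decoder $\Phi$ is any map from codes to nonempty sets of at most $C$ points. Any processing after the pooling is regarded as part of $\Phi$.

*3) Loss function:* For $1\le p<\infty$, let
$$d_p(S,\widehat S)^p=\max\Big\{\frac1{|S|}\sum_{x\in S}\operatorname{dist}(x,\widehat S)^p,\ \frac1{|\widehat S|}\sum_{y\in\widehat S}\operatorname{dist}(y,S)^p\Big\},$$
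with Euclidean distances. Let $d_\infty$ be the Hausdorff distance, and read $1/\infty$ as $0$. The augmented Chamfer distance of [1] is $d_1$.

Throughout, $K$ denotes a positive constant that depends only on $D,k,A,p$ and may change between occurrences. We write $s_j=\lceil A2^{jk}\rceil$.

## IV. Network Architecture

### A. Encoder

For a nonempty closed set $U$, consider the feature
$$g_U(x)=\exp\big(-\operatorname{dist}(x,U)^2\big),\tag{3}$$
and put $g_\emptyset=0$. Its maximum over $S$ equals $1$ exactly when $S$ meets $U$. Our decoders read only this bit.

A *level-$j$ pool* is a set of level-$j$ voxels, and its feature is (3) for their union. The pool is *silent* if it contains no member of $O_j$. A *design* is a list of pools at levels $1,\dots,J$. Unused coordinates of the code are zero.

### B. Decoder: Pruning Module

Let $L_0=\{[0,1]^D\}$. For $1\le j\le J$, let $L_j$ consist of the children of voxels in $L_{j-1}$ that belong to no silent level-$j$ pool. By induction, $O_j\subseteq L_j$. The errors that first appear at level $j$ form the set
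$$B_j=\{Q\in L_j\setminus O_j:\ \text{the parent of }Q\text{ is in }O_{j-1}\}.$$

### C. Decoder: Anchoring Module

The decoder *accepts* if $|L_j|\le2s_j$ for all $j\le J$ and some level-$J$ pool contains exactly one member $Q_*$ of $L_J$. We call $Q_*$ the *anchor*. That pool is not silent, because $Q_*$ survived. It therefore contains a member of $O_J\subseteq L_J$, so $Q_*$ is occupied.

Given an output size $M\ge2s_J$, an accepting decoder returns the center $q_Q$ of every $Q\in L_J$, together with $M-|L_J|$ further distinct points of $Q_*$. Otherwise it returns an arbitrary $M$-point cloud.

## V. Theoretical Analysis

### A. Pool Designs

Let $\mathcal Z_j$ be the family of nonempty sets of level-$j$ voxels that have at most $2s_i$ ancestors at each level $i\le j$.

**Lemma 1.** *The number of $Z\in\mathcal Z_j$ with $|Z|\le n$ is at most $\exp(K\sqrt{ns_j})$. In particular, $|\mathcal Z_j|\le\exp(Ks_j)$.*

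*Proof.* Traverse the ancestors of $Z$ at levels $0,\dots,j-1$ in breadth-first order, recording which children of each are ancestors of $Z$. This is a prefix-free binary description of length at most
$$2^D\sum_{i<j}\min\{n,2s_i\}\le2^D\sum_{i<j}\sqrt{2ns_i}\le K\sqrt{ns_j}.$$
The second claim follows with $n=2s_j$. ∎

**Lemma 2.** *For integers $j\ge1$ and $1\le\ell\le s_j$, there is a list of at most $Ks_j^2/\ell$ level-$j$ pools with the following property. In any design containing the list, if $|O_j|\le2s_j$ and $|L_i|\le2s_i$ for all $i<j$, then $|L_j\setminus O_j|<\ell$.*

*Proof.* Form a pool by including each voxel independently with probability $1/(4s_j)$. Fix disjoint $O,Z\in\mathcal Z_j$ with $|Z|=\ell$. The pool misses $O$ with probability at least $1/2$. Independently, it meets $Z$ with probability at least $1-e^{-\ell/(4s_j)}\ge\ell/(8s_j)$. With $t$ independent pools, the probability that some pair $(O,Z)$ has no pool doing both is at most
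$$|\mathcal Z_j|^2\exp\big(-t\ell/(16s_j)\big).$$
By Lemma 1, this is less than $1$ for some $t\le Ks_j^2/\ell$. Fix a list that works for all pairs.

Suppose that $L_j\setminus O_j$ contains a set $Z$ of size $\ell$. The level-$i$ ancestors of $O_j$ and of $Z$ lie in $L_i$, so both sets belong to $\mathcal Z_j$. Some silent pool then meets $Z$, which contradicts $Z\subseteq L_j$. ∎

**Lemma 3.** *There is a list of at most $Ks_J$ level-$J$ pools such that every $Z\in\mathcal Z_J$ shares exactly one voxel with some pool in the list.*

*Proof.* For each power of two $n$ with $1\le n<4s_J$, consider the sets with $n/2<|Z|\le n$. A random pool of density $1/(2n)$ contains exactly one member of such a set with probability
$$\frac{|Z|}{2n}\Big(1-\frac1{2n}\Big)^{|Z|-1}\ge\frac18.$$
By Lemma 1 and a union bound, $K\sqrt{ns_J}$ pools handle all these sets. Summing over $n$ gives $Ks_J$. ∎

The next lemma takes a union bound only over the coarse shape of the cloud. When $2k>D$, this makes reducing the number of errors cheaper than in Lemma 2.

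**Lemma 4.** *For integers $j,u\ge1$, there is a list of at most $Ku\,2^{jk+u(D-k)}$ level-$j$ pools such that, in any design containing the list, every accepted cloud satisfies*
$$|B_j|\le K2^{(j-u)k}.$$

*Proof.* If $u\ge j$, use all $2^{jD}\le2^{jk+u(D-k)}$ singleton pools, so that $B_j=\emptyset$.

Otherwise put $i=j-u$, $\ell=s_i$ and $\nu=2\ell\,2^{uD}$. Choose $t$ independent uniformly random maps from the level-$j$ voxels to $\{1,\dots,16\nu\}$, and use their fibers as pools. For $O\in\mathcal Z_i$, let $W(O)$ be the set of its level-$j$ descendants, so that $|W(O)|\le\nu$. Call $Q\in W(O)$ *crowded* if, under each map, it shares its value with another member of $W(O)$.

Fix $O$, a set $Z\subseteq W(O)$ of size $\ell$, and one map. Reveal the values on $W(O)\setminus Z$ first, and then those on $Z$ one at a time. If every member of $Z$ shares its value with another member of $W(O)$, then at least $\ell/2$ members of $Z$ repeat an earlier value. Each repetition has conditional probability at most $1/16$. This event therefore has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Consequently, some $W(O)$ has $\ell$ crowded members with probability at most
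$$|\mathcal Z_i|\binom\nu\ell2^{-t\ell}\le\big(e^K\cdot2e\,2^{uD}\cdot2^{-t}\big)^\ell.$$
This is less than $1$ for some $t\le Ku$. Fix maps for which no $W(O)$ has $\ell$ crowded members. They give $16\nu t\le Ku\,2^{jk+u(D-k)}$ pools.

For an accepted cloud, $O_i\in\mathcal Z_i$, and both $O_j$ and $B_j$ lie in $W(O_i)$. Every pool containing some $Q\in B_j$ also contains a member of $O_j$, which differs from $Q$. Hence all members of $B_j$ are crowded, and $|B_j|<s_i\le K2^{(j-u)k}$. ∎

### B. Reconstruction Error

**Theorem 1.** *Let $C$ be sufficiently large in terms of $D,k,A,p$, and let $M\ge C$. There is a design with at most $C$ pools whose decoder, with $M$ outputs, accepts every cloud in $\bigcup_N\mathcal X_N^{k,A}$. Every accepted cloud, whether or not it lies in this class, satisfies*
$$d_p\big(S,\Phi(\Psi(S))\big)\le KC^{-\gamma},$$
*except that the bound is $K(\log^2C/C)^\gamma$ when*
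$$p<\infty\quad\text{and}\quad\frac D2<k\le\frac{D(D+p)}{2D+p}.\tag{4}$$

*Proof.* We choose $J$ below and put $\varepsilon=2^{-J}$. The design always includes the list of Lemma 2 with $\ell=s_j$ at every level $1\le j\le J$, and the list of Lemma 3. These *basic pools* number at most $K2^{Jk}$. If $S\in\mathcal X_N^{k,A}$, then $|O_j|\le s_j$, and Lemma 2 gives $|L_j|\le2s_j$ by induction on $j$. Thus $L_J\in\mathcal Z_J$, an anchor exists, and the decoder accepts. This remains true when further pools are added.

Now let $S$ be any accepted cloud. Every input point is within $\sqrt D\varepsilon$ of an output point. Every output point in an occupied level-$J$ voxel, including the anchor, is within $\sqrt D\varepsilon$ of $S$. For $p<\infty$ we therefore have
$$d_p^p\le K\varepsilon^p+\frac RC,\qquad R:=\sum_{Q\in L_J\setminus O_J}\operatorname{dist}(q_Q,S)^p.\tag{5}$$
Each $Q$ in this sum has an ancestor in some $B_j$, and then $\operatorname{dist}(q_Q,S)\le\sqrt D\,2^{1-j}$. Hence
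$$R\le K\sum_{j=1}^J|B_j|\,2^{(J-j)D}\,2^{-jp}.\tag{6}$$
In each case below, we take the constant in the bound on the number of pools large enough that this bound also exceeds $2s_J$. This ensures $M\ge2s_J$.

*Case 1: $\frac1k<\frac1m+\frac1{m+p}$.* Here $\gamma=1/k$. Since $k\le m\le 2k$, the inequality forces $p<\infty$ and $m=D$, and it becomes $(D+p)(D-k)<kD$. We can thus choose $\theta>0$ with
$$k(1+\theta)>D+p,\qquad\theta(D-k)<k.$$
At level $j$, add the list of Lemma 4 with $u=1+\lfloor\theta(J-j)\rfloor$. Writing $a=J-j$, the total number of pools is at most
$$K2^{Jk}\sum_{a\ge0}(1+a)\,2^{-a(k-\theta(D-k))}\le K2^{Jk}.$$
Take the largest $J$ for which this bound is at most $C$, so that $\varepsilon\le KC^{-1/k}$. By (6),
$$R\le K2^{Jk}\varepsilon^p\sum_{a\ge0}2^{-a(k(1+\theta)-D-p)}\le KC\varepsilon^p,$$
and (5) gives the claim.

In the remaining cases $\gamma=\frac1m+\frac1{m+p}\le\frac1k$. For an integer $h\ge1$, put $J=\lfloor hm\gamma\rfloor$. Then
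$$h\le J\le2h,\qquad Jk\le hm,\qquad\varepsilon\le2\cdot2^{-hm\gamma}.$$
In particular, there are at most $K2^{hm}$ basic pools. For finite $p$ we also have
$$(J-h)(m+p)\le hm.\tag{7}$$
We always take the largest $h$ for which the stated bound on the total number of pools is at most $C$.

*Case 2: $p=\infty$.* Here $J=h$. If $m=D$, add all singleton pools at level $h$. Otherwise add the list of Lemma 2 with $\ell=1$ at that level. The total is at most $K2^{hm}$, and $L_J=O_J$. Thus $d_\infty\le\sqrt D\varepsilon\le KC^{-\gamma}$.

*Case 3: $p<\infty$ and $2k\le D$.* Here $m=2k$. Add the list of Lemma 2 with $\ell=1$ at level $h$, and the list with $\ell=\lceil2^{m(J-h)}\rceil$ at level $J$. The latter value is at most $s_J$, because $2(J-h)\le J$. The total is at most $K2^{hm}$. Since $L_h=O_h$, every output point is within $\sqrt D\,2^{-h}$ of $S$. By Lemma 2 and (7),
$$R\le K2^{m(J-h)}2^{-hp}=K2^{(J-h)(m+p)}\varepsilon^p\le KC\varepsilon^p.$$
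Hence $d_p\le K\varepsilon\le KC^{-\gamma}$.

*Case 4: the remaining parameters, which are exactly those in (4).* Here $m=D>k$. Add all singleton pools at levels $j\le h$, so that $B_j=\emptyset$ at these levels. For $h<j\le J$, add the list of Lemma 4 with
$$u=1+\Big\lfloor\frac{hD-jk}{D-k}\Big\rfloor\ge1.$$
Each list has at most $Kh2^{hD}$ pools, so the total is at most $Kh^22^{hD}$. Since $kD\le(D+p)(D-k)$,
$$|B_j|\le K2^{(j-h)kD/(D-k)}\le K2^{(j-h)(D+p)}.$$
Now (6) and (7) give $R\le Kh\,2^{(J-h)(D+p)}\varepsilon^p\le KC\varepsilon^p$. Therefore $d_p\le K\varepsilon\le K(\log^2C/C)^\gamma$. ∎

For surfaces in 3D under the loss of [1], Case 1 applies with any $\theta\in(1,2)$. Both the number of pools and the contribution to the error then decay geometrically from the finest level to the coarsest.

### C. Lower Bound

We now show that arbitrary features always leave many locations hidden behind a $k$-dimensional cloud.

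A *word* is a binary array with $J$ rows and $D$ columns, that is, the address of a level-$J$ voxel. Let $P_j$ be the set of positions in the first $j$ rows. The restriction of a word to $P_j$ is its *$j$-prefix*. Given $1\le h\le J$, the first $h$ rows are the *head* and the remaining rows are the *tail*. Put $\mu=m/2$ and $\tau=D-m\ge0$, and define
$$\omega_j=\begin{cases}2^{-\tau(h-j)},&0\le j\le h,\\ 2^{-\mu(j-h)}+2^{-\tau(J-j)},&h<j\le J,\end{cases}\qquad\Lambda=\sum_{j=0}^J2^{-j(k-\mu)}\omega_j.$$

**Lemma 5.** *Suppose that $2^{mh}>4C\Lambda$. For any real functions $f_1,\dots,f_C$ on words, there are nonempty sets of words $X$ and $T$ such that:*

*(a) $\max_Xf_i\le\max_Tf_i$ for every $i$;*

*(b) $|X|\ge2^{m(J-h)}/4$, and all words of $X$ share a head that no word of $T$ has;*

*(c) $T$ has at most $2\cdot2^{jk}$ distinct $j$-prefixes for every $0\le j\le J$.*

*Proof.* Choose a set $I$ of positions with $|I\cap P_j|=\lfloor j\mu\rfloor$ for all $j\le J$. More than $(D-\mu)(J-j)-1$ positions outside $I$ lie in the rows after $j$. Since $D-\mu\ge\mu$, the tail has at least $\lfloor\mu(J-h)\rfloor$ positions outside $I$. Let $E$ consist of the last $\lfloor\mu(J-h)\rfloor$ of them in row order. For $j>h$,
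$$|E\cap P_j|\le\max\{0,\ \mu(j-h)-\tau(J-j)+1\}.\tag{8}$$

Write a word as $(v,y)$, with head $v$ and tail $y$. Choose a head $z$, and a tail $\sigma_v$ for every head $v$, all independently and uniformly. Define
$$\begin{aligned}X&=\{(z,y):\ y\text{ agrees with }\sigma_z\text{ outside }I\cup E\},\\ F_j&=\{(v,y):\ (v,y)\text{ agrees with }(z,\sigma_v)\text{ on }P_j\setminus I\}.\end{aligned}$$
The disjoint sets $I\setminus P_h$ and $E$ each have more than $\mu(J-h)-1$ elements, so $|X|\ge2^{m(J-h)}/4$. The sets $F_j$ decrease with $j$. The $j$-prefix of a word in $F_j$ is determined by its bits in $I\cap P_j$, so $F_j$ has $2^{\lfloor j\mu\rfloor}$ distinct $j$-prefixes.

Call feature $i$ *exposed at level $j$* if $\max_Xf_i>f_i(v,y)$ for all $(v,y)\in F_j$ with $v\ne z$. We claim that
$$\Pr[\,i\text{ is exposed at level }j\,]\le4\cdot2^{j\mu-mh}\,\omega_j.\tag{9}$$

First let $j\le h$, and condition on the bits of $z$ in $P_j\setminus I$. Then $z$ is uniform among $2^{\lfloor j\mu\rfloor+D(h-j)}$ heads, and $F_j$ consists of all words with these heads. Exposure makes $z$ the unique maximizer of $v\mapsto\max_yf_i(v,y)$ among them. Its probability is thus at most
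$$2^{-\lfloor j\mu\rfloor-D(h-j)}\le2\cdot2^{j\mu-mh}\,2^{-\tau(h-j)}.$$

Next let $j>h$. Let $\phi(v,\sigma)$ be the maximum of $f_i(v,y)$ over tails $y$ that agree with $\sigma$ at all tail positions in $P_j\setminus I$. For a tail $\xi$ supported on $E\cap P_j$, let $\mathcal A_\xi$ be the event that
$$\phi(z,\sigma_z\oplus\xi)>\phi(v,\sigma_v)\quad\text{for all heads }v\ne z\text{ that agree with }z\text{ outside }I.$$
Here $\oplus$ is addition modulo $2$. Exposure implies at least one of these events, as is seen from a word of $X$ that maximizes $f_i$.

Replacing $\sigma_z$ by $\sigma_z\oplus\xi$, with everything else unchanged, is a bijection of the sample space. Hence $\Pr[\mathcal A_\xi]=\Pr[\mathcal A_0]$. Given all the tails and the bits of $z$ outside $I$, at most one of the $2^{\lfloor h\mu\rfloor}$ equally likely values of $z$ satisfies $\mathcal A_0$. By (8), exposure has probability at most
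$$2^{|E\cap P_j|-\lfloor h\mu\rfloor}\le2\cdot2^{-h\mu}\big(1+2\cdot2^{\mu(j-h)-\tau(J-j)}\big)\le4\cdot2^{j\mu-mh}\omega_j.$$
This proves (9).

Let $n_j$ be the number of features exposed at level $j$. By (9), the expectation of $\sum_j2^{-jk}n_j$ is at most $4C\Lambda2^{-mh}<1$. Fix an outcome with
$$\sum_{j=0}^J2^{-jk}n_j<1.\tag{10}$$
In particular, $n_0=0$. For each $i$, let $j(i)$ be the largest level at which $i$ is not exposed. Choose $w_i\in F_{j(i)}$ with head different from $z$ and $f_i(w_i)\ge\max_Xf_i$. Then $T=\{w_1,\dots,w_C\}$ satisfies (a) and (b). If $w_i\notin F_j$, then $j(i)<j$, so $i$ is exposed at level $j$. Thus $T$ has at most $2^{j\mu}+n_j\le2\cdot2^{jk}$ distinct $j$-prefixes, which is (c). ∎

**Theorem 2.** *Let $C\ge2$ and $N\ge2C$. For every max-pooling encoder of length $C$ and every decoder with at most $C$ outputs, some $S\in\mathcal X_N^{k,1}$ satisfies*
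$$d_p\big(S,\Phi(\Psi(S))\big)\ge\begin{cases}K^{-1}C^{-\gamma},&2k\ne D,\\ K^{-1}C^{-\gamma}(\log C)^{-1/D},&2k=D.\end{cases}$$

*Proof.* We prove a lower bound for each term of the minimum in (1). All input points below have irrational coordinates, so each lies in exactly one voxel per level. A *cluster* in a voxel of side $\delta$ is a finite set within distance $\delta/4$ of its center and contained in a single voxel of a finer level $J'$. We take a common $J'$ with $2^{J'k}\ge N$, so that the condition $|O_l|\le2^{lk}$ is automatic for $l\ge J'$.

*Step 1: the exponent $1/k$.* Take the least $J$ with $2^{\lfloor Jk\rfloor}\ge2C$. Choose a set of positions with exactly $\lfloor jk\rfloor$ elements in each $P_j$, and take $2C$ words supported on it. Place a cluster in each corresponding voxel, dividing $N$ points as evenly as possible. The resulting cloud belongs to $\mathcal X_N^{k,1}$.

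Any output misses the interiors of at least $C$ of these voxels. They contain at least $C\lfloor N/(2C)\rfloor\ge N/4$ input points, each at distance at least $2^{-J}/4$ from the output. Thus $d_p\ge2^{-J}/16\ge K^{-1}C^{-1/k}$.

*Step 2: clouds with a common code.* Now put $\Delta=\lceil(\log_2C)/(m+p)\rceil$ and $J=h+\Delta$, where $h\ge1$ is the least integer with $2^{mh}>4C\Lambda$. If $2k<D$, then $\tau>0$. If $2k>D$, then $k>\mu$. In either case $\Lambda\le K$ uniformly in $h$ and $J$. If $2k=D$, then $\Lambda\le2(J+1)$. Consequently,
$$2^{mh}\le KC\quad(2k\ne D),\qquad2^{mh}\le KC\log C\quad(2k=D).\tag{11}$$

Fix an integer $b$ with $2^{bk}\ge3$. Given a word $w$, insert $b$ zero rows before it and one zero row between its head and its tail. Let $V(w)$ be the voxel with this address, and put
$$\delta=2^{-(J+b+1)},\qquad r=2^{-(h+b+1)}.$$
The voxels $V(w)$ have side $\delta$ and disjoint interiors. Two of them with different heads lie in the lower corner children of distinct level-$(h+b)$ voxels, so they are at distance at least $r$.

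Choose an $N$-point cluster $G(w)$ in every $V(w)$, and apply Lemma 5 to $f_i(w)=\max_{x\in G(w)}g_i(x)$. For each $i$, select a maximizer of $g_i$ in $\bigcup_{w\in T}G(w)$. These points form a set $Y$ with $|Y|\le C$. For $w\in X\cup T$, let $S_w$ be an $N$-point cloud obtained by adding points of $G(w)$ to $Y$.

Each $S_w$ belongs to $\mathcal X_N^{k,1}$. It meets one voxel at each level $l\le b$. By (c), it meets at most $2\cdot2^{(l-b)k}+1\le2^{lk}$ voxels at each level $b<l\le J'$. By (a) and the choice of $Y$, all the clouds $S_w$ have the code $\Psi(Y)$. They therefore have the same reconstruction $\widehat S$.

*Step 3: the exponent $\frac1m+\frac1{m+p}$.* Suppose first that $\widehat S$ misses the interior of $V(w)$ for some $w\in X$. At least half of $S_w$ lies in $G(w)$, so
$$d_p(S_w,\widehat S)\ge\delta/8=r2^{-\Delta}/8\ge rC^{-1/(m+p)}/16.$$
Otherwise $\widehat S$ has at least $|X|$ points in $\bigcup_{w\in X}V(w)$. Take any $w'\in T$. By (b), these points are at distance at least $r$ from $S_{w'}$, so
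$$d_p(S_{w'},\widehat S)\ge r\,(|X|/C)^{1/p}\ge rC^{-1/(m+p)}/4.$$
In both cases, bounding $r$ from below by (11) completes the proof. ∎

Step 3 shows where the second exponent comes from. The code does not reveal where most of the input points lie, so the decoder must cover every hidden location. It then pays for those outputs when the locations are empty. This cost is due to max pooling: the tree description in Lemma 1 attains error $O(C^{-1/k})$ with $C$ bits, even in Hausdorff distance.

### D. One Optimal Code in Three Dimensions

**Theorem 3.** *Let $D=3$, let $\kappa$ be as in (2), and fix $\kappa'>\kappa$. For every sufficiently large $C$, there are an encoder with $C$ features of the form (3) and a decoder $\Phi:\mathbb R^C\to\mathcal X_C$ such that, simultaneously for all $N$ and $A$,*
$$d_1\big(S,\Phi(\Psi(S))\big)\le\begin{cases}\kappa'\,C^{-1/3},&S\in\mathcal X_N,\\ K'C^{-1/2},&S\in\mathcal X_N^{2,A},\\ K'C^{-5/6},&S\in\mathcal X_N^{1,A},\end{cases}$$
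*where $K'$ depends only on $A$ and $\kappa'$.*

*Conversely, let $C\ge2$ and $N\ge2C$. For every max-pooling encoder of length $C$ and every decoder with at most $C$ outputs, the supremum of the error on these three classes is at least*
$$(1-C/N)\,\kappa\,C^{-1/3},\qquad c\,C^{-1/2},\qquad c\,C^{-5/6},$$
*respectively, where $c>0$ is absolute. The second bound already holds for planar clouds, and the third for clouds on curves of length at most $1$.*

*Proof.* Let $\rho_n$ be the least radius for which $n$ closed balls cover the unit cube. By projection, their centers may be taken in the cube. Repeating such a covering periodically shows that $\rho_n\ge\kappa n^{-1/3}$. Rescaling a covering of space with density close to $\vartheta$ shows that $\rho_n\le(\kappa+o(1))n^{-1/3}$.

*Upper bounds.* Choose $\eta\in(0,1)$ with $\kappa(1-\eta)^{-1/3}<\kappa'$. Use $n=\lfloor(1-\eta)C\rfloor$ features for the balls of an optimal covering. The decoder for this block returns the centers of the occupied balls, completed to $C$ points by points of the cube very close to one of those centers. For large $C$, its error is at most $\kappa'C^{-1/3}$ on every cloud. We regard this block as always accepting.

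Enumerate $\{1,2\}\times\{1,2,3,\dots\}$ as $(k_l,A_l)$, $l\ge1$. Give $C_l=\lfloor\eta2^{-l}C\rfloor$ features to the design of Theorem 1 with parameters $(k_l,A_l)$, $p=1$ and $M=C$. Omit this block if $C_l$ is too small for that theorem. The total length is at most $C$. Range (4) is now $3/2<k\le12/7$, so no logarithm occurs. Formula (1) gives $\gamma=1/2$ for $k=2$ and $\gamma=5/6$ for $k=1$.

Each block has an error bound that holds whenever it accepts. The combined decoder uses the accepting block with the smallest bound. If $S\in\mathcal X_N^{k,A}$, the block for $(k,\lceil A\rceil)$ is present and accepts once $C$ exceeds a threshold depending only on $A$ and $\kappa'$. Smaller values of $C$ are absorbed into $K'$.

*Lower bound for arbitrary clouds.* Fix $\delta>0$. Let $G$ be a finite subset of the cube with at least $N$ points within distance $\delta$ of every point of the cube. Choose $Y\subseteq G$ with $|Y|\le C$ and $\Psi(Y)=\Psi(G)$. Some point $x$ of the cube is at distance at least $\rho_C$ from $\Phi(\Psi(Y))$. Complete $Y$ to $N$ points using points of $G$ within distance $\delta$ of $x$. The code is unchanged, and the error is at least $(1-C/N)(\rho_C-\delta)$. Let $\delta\to0$.

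*Lower bounds for surfaces and curves.* These follow from Theorem 2, and it remains to check the two geometric assertions. For $k=2$, use the first two columns as the positions in Step 1. All clusters can then be chosen in one plane.

For $k=1$, let $I$ in Lemma 5 be the first column. The centers of $V(w)$, $w\in F_J$, lie on $2^h$ segments, one in each of $2^h$ consecutive level-$(h+b)$ voxels. They thus lie on a connected union of segments of total length $O(2^{-b})$.

Each $w_i$ shares its $j(i)$-prefix with a word of $F_J$. If $j(i)<J$, then feature $i$ is exposed at level $j(i)+1$. By (10), attaching the centers of all $V(w_i)$ adds length at most
$$\sum_{j<J}n_{j+1}\sqrt3\,2^{-j-b}\le2\sqrt3\,2^{-b}.$$
For a given cloud $S_w$, one more segment of length at most $\sqrt3\,2^{-b}$ reaches the center of $V(w)$. The clusters may be chosen so close to the centers that attaching the $N$ input points adds length at most $2^{-b}$. Traversing each segment twice gives a curve through $S_w$ of length $O(2^{-b})$, with an absolute implied constant. This length is at most $1$ for a suitable absolute choice of $b$. ∎

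In particular, $\kappa$ is exactly the best asymptotic constant, uniformly in $N$, that a max-pooling encoder can achieve in place of $\sqrt3/2$ in [1, Theorem 1].

## VI. Conclusions

We have determined the optimal form of the reconstruction bound of [1] for max-pooling encoders. For arbitrary 3D clouds, the constant is the covering constant $\kappa\in(0.699,0.705)$. For surfaces and curves, the rates are $\Theta(C^{-1/2})$ and $\Theta(C^{-5/6})$, and one code attains both. Theorems 1 and 2 also separate the Chamfer loss from the Hausdorff loss, for which the rates on the same two classes are $\Theta(C^{-1/3})$ and $\Theta(C^{-1/2})$.

These are existence results about code length. They do not bound the size or training cost of a network that computes the features, and the constants $K$ are not optimized. For general parameters the exponent is determined, but a logarithmic gap remains when $2k=D$ and in range (4).
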